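# Latent Description Length and Nearly Tight Generalization Guarantees at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms of Information Bottleneck (IB) type penalize the description length of their latent variables on the training set. It has been unclear whether this penalty guarantees generalization. For learned encoders, the known bounds either do not vanish at a fixed penalty as the sample size $n$ grows, or contain a further term for the information in the weights.

We show that the penalty suffices when every trained linear map is followed by Gaussian noise. Let $R$ be the description length of the latent variables per training example. For every such architecture and every prior, the generalization error is $\tilde O(\sqrt{D(R+1)/n})$, where $D$ is the sum of the fan-ins of the weight matrices. Our main result concerns multilayer perceptrons on $\mathbb R^d$ with noise on both sides of each nonlinearity and the standard Gaussian prior. Their generalization error is $\tilde O(\sqrt{(R+1)(d+R)/n})$. The weights are unconstrained, and depth and width enter only through a logarithm. Both bounds are optimal up to logarithmic factors. As a consequence, the IB Lagrangian of these perceptrons has a threshold at $\beta\approx\max(n^{-1/2},d/n)$. Above it every minimizer generalizes, and below it minimizers can fit random labels.

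## 1 Introduction

A representation learning algorithm trains an encoder, which maps an input $X$ to a latent variable $U$, and a decoder, which predicts the label from $U$. A widely held view is that such a model generalizes if $U$ has a short description. This paper asks whether the description length measured on the training set can certify generalization, and at what sample size.

**Information Bottleneck.** The IB method [1] measures the description length by the mutual information $I(U;X)$. Its variational form (VIB) [2] uses the *rate* $R$, the average relative entropy between the law of the latent variable of a training example and a prior. It minimizes the empirical risk plus $\beta R$. The finite-sample analysis of [5] concerns finite alphabets. The bound of [6] for learned encoders contains the mutual information between the encoder and the sample, which the penalty does not control. The recent work [8] bounds such terms by a description length of the parameters.

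**Description length of latent variables.** Our starting point is the work of Sefidgaran, Zaidi and Krasnowski [3]. Building on Blum and Langford [9], they bound the expected error of any $K$-class encoder and decoder by $2\sqrt{(2\,\mathrm{MDL}+K+2)/n}$. Here MDL is the *joint* description length of the latent variables of $n$ training and $n$ ghost examples. They sharpen this bound in [4].

They argue that a joint description should exploit the structure of the encoder, and they leave the design of suitable priors open. With the product priors used for training in [3, 4], MDL is $n$ times the sum of the training and test rates. The bound then needs test data and does not tend to zero at a fixed rate.

**The need for structure.** An unrestricted encoder can memorize the training labels and send only the label through its bottleneck [7]. Some assumption is therefore necessary. We assume that every trained linear map has a noisy output, as in nonlinear Gaussian belief networks [11]. Noise at every layer is also the usual way to make information flow in a deep network meaningful [12].

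**Contributions.**

- We give a compressibility framework in which the latent variables of a few training examples are enough to generate those of most other examples, with exactly the right law. The price of a joint description is then set by the fan-in rather than by $n$.

- For any architecture and any prior, we obtain a bound of order
$$\sqrt{\frac{\text{total fan-in}\times\text{training rate}}{n}}$$
(Theorem 1). It covers weight sharing, recurrence and attention.

- For multilayer perceptrons we remove the size of the network, up to logarithms (Theorem 2, our main result). The bound is of order
$$\sqrt{\frac{R\,(d+R)}{n}}.$$
Thus a network of any depth that spends $R$ nats per example generalizes like a network of $R$ neurons. Known norm-based bounds can be exponential in $R$ in this setting (Appendix B).

- We prove matching lower bounds (Theorem 3) and locate the threshold for $\beta$ (Corollary 1).

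**Notation.** We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. The Frobenius, operator and trace norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. The semidefinite order is $\preceq$, and $M_+$ is the positive part of a symmetric matrix $M$. Relative entropy is $D_{KL}$ and total variation distance is TV. The constants $c,C>0$ are absolute, and $C_\varphi$ depends only on the activation $\varphi$. All maps are measurable.

**Problem setup.** The training set $S=(Z_1,\dots,Z_n)$ consists of $n\ge2$ i.i.d. examples $Z_i=(X_i,Y_i)\sim\mu$. A model $W$ draws latent variables $U\sim P_W(\cdot|x)$ and incurs a loss $\ell(z,U)\in[0,1]$. Its empirical and population risks, averaged over $U$, are $\hat{\mathcal L}(S,W)$ and $\mathcal L(W)$. We set $\mathrm{gen}(S,W)=\mathcal L(W)-\hat{\mathcal L}(S,W)$. Throughout, $\delta\in(0,1)$. Our upper bounds hold for all $W$ simultaneously, and hence for every learning algorithm.

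## 2 Generalization bounds in terms of rate and fan-in

**Definition 1 (Noisy encoder).** A noisy encoder has trainable matrices $W=(W_1,\dots,W_L)$, a fixed schedule $l(1),\dots,l(T)\in[L]$, and fixed maps $f_1,\dots,f_T$. On input $x$ it computes
$$F_t=f_t(x,U_1,\dots,U_{t-1}),\qquad U_t=W_{l(t)}F_t+G_t,\qquad t\in[T],$$
where the $G_t$ are independent standard Gaussian vectors. We call $F_t$ a *query* and $U_t$ its *answer*. The latent variable is $U=(U_1,\dots,U_T)$. The *total fan-in* $D$ is the sum of the numbers of columns of the $W_l$.

The maps $f_t$ are arbitrary, and a matrix may be queried any number of times. A trainable readout is one more matrix. For a transformer with frozen embeddings, $D$ is of order depth times width, whatever the sequence length.

A *prior* is any kernel $Q(\cdot|z)$ on the latent space that is fixed before $S$ is drawn. The training rate is
$$R=R(S,W)=\frac1n\sum_{i=1}^nD_{KL}\big(P_W(\cdot|X_i)\,\|\,Q(\cdot|Z_i)\big).$$

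### 2.1 Compressibility framework

Suppose that Alice knows $W$ and wants Bob to be able to run the encoder. She picks $k$ random training examples and sends their latent variables. She also sends a second, independent answer to each query made on them. This costs $2kR$ nats on average.

On a new input, Bob writes each query as a linear combination of Alice's queries and takes the same combination of her second answers. If the coefficient vector has norm at most one, his error is Gaussian with variance at most one. He can therefore use it as part of the noise that the encoder adds anyway. No error accumulates with depth, and the procedure fails on only an $O(D/k)$ fraction of the training set.

Bob's latent variables are correlated across examples. This does not affect the risks, which depend only on the marginals. The descriptions in [3, 4] reproduce independent noise on every example, and ours is shorter because it does not.

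### 2.2 Generalization bound for arbitrary priors

**Theorem 1.** *For every noisy encoder and every prior, with probability at least $1-\delta$, all $W$ satisfy*
$$|\mathrm{gen}(S,W)|\le C\log n\,\sqrt{\frac{D\,(R+1)+\log(n/\delta)}{n}}.$$

The proof is in Appendix D.2. The prior may depend on the label. It may also be the law of a pretrained model, in which case $R$ is the penalty used in KL-regularized fine-tuning.

The prior, the maps $f_t$ and a noiseless decoder may also be learned from a countable family. By a union bound, their code length in nats is then added to $\log(n/\delta)$. This covers the learned Gaussian mixture priors of [4] at finite precision.

## 3 Generalization bounds in terms of the rate alone

Fix a nonconstant 1-Lipschitz activation $\varphi$, such as ReLU or tanh, and an output noise level $\sigma\in[0,1]$. A *noisy perceptron* on $\mathbb R^d$ computes
$$A_1=W_1x+b_1,\qquad U_l=A_l+G_l,\qquad A_{l+1}=W_{l+1}\big(\varphi(U_l)+\sigma G'_l\big)+b_{l+1},$$
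with independent standard Gaussian vectors $G_l,G_l'$. It has $L$ layers of arbitrary widths and $N$ neurons in total. The loss is $\ell(z,U_L)$. The rate is the sum of the VIB penalties of the layers:
$$R=\frac1n\sum_{i=1}^n\sum_{l=1}^L\mathbb E\,D_{KL}\big(\mathcal N(A_l(X_i),I)\,\|\,\mathcal N(0,I)\big)=\frac1{2n}\sum_{i,l}\mathbb E|A_l(X_i)|^2 .$$

**Theorem 2 (Generalization at any depth).** *With probability at least $1-\delta$, all weights and biases satisfy*
$$|\mathrm{gen}(S,W)|\le C_\varphi\log^7(nN)\sqrt{\frac{\kappa\,(R+1)(d+R)+\log(1/\delta)}{n}},$$
*where $\kappa=1+\min\{\sigma^{-2},\,R,\,\max_{l\ge2}\|W_l\|_{\rm op}^2\}$. In particular, $\kappa\le2$ when $\sigma=1$.*

The proof is in Appendix D.3. Neither the constant nor the power of the logarithm depends on the depth. Nothing is assumed about the input distribution or the test rate. Without output noise ($\sigma=0$), the bound is still polynomial in $R$.

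The difficulty is that a rate $R$ may be spread over far more than $R$ neurons, and that the active neurons may change with the input. Subsampling neurons creates errors that later layers can amplify. We instead replace the many small signals by a few large ones, in such a way that the sampling error becomes part of the next layer's noise. The law of the output is almost unchanged, and only about $R$ features are active on each input. The framework of Section 2.1 then applies.

## 4 Lower bounds and the choice of the Lagrange multiplier

The lower bounds use binary labels and the 0–1 loss.

**Theorem 3.**

*i. For every $D\in\mathbb N$ and $R\ge1$, there are a noisy encoder of total fan-in $D$, a prior, a distribution, and an algorithm whose rate never exceeds $R$, such that*
$$\mathbb E\,\mathrm{gen}\ge c\min\{1,\sqrt{DR/n}\}.$$

*ii. For every $\sigma\in[0,1]$, $R\ge C$ and $d\ge2\log_2R$, there are a ReLU perceptron with $O(R)$ neurons, a distribution, and an algorithm whose rate never exceeds $R$, such that*
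$$\mathbb E\,\mathrm{gen}\ge c\min\Big\{1,\frac1{\log R}\sqrt{\frac{R(d+R)}n}\Big\}.$$

Now let $\sigma=1$, and define
$$J_\beta(W)=\hat{\mathcal L}(S,W)+\beta R,\qquad \beta^*=\max\{n^{-1/2},d/n\},\qquad \Xi=2C_\varphi\log^7(nN).$$

**Corollary 1.**

*i. With probability at least $1-\delta$, all $W$ and all $\beta\ge2\Xi/\sqrt n$ satisfy*
$$\mathcal L(W)\le J_\beta(W)+\beta+\frac{\Xi^2\,(d+\log(1/\delta))}{\beta n}.$$
*On the same event, for $\beta^*\le\beta\le1$, every minimizer of $J_\beta$ satisfies*
$$|\mathrm{gen}|\le\Xi\big(2\sqrt{\beta^*/\beta}+\sqrt{\log(1/\delta)/n}\big).$$

*ii. Let $\log_2(4n)\le d\le n$ and $0\le\beta\le c\beta^*/\log n$. There are a ReLU perceptron with $O(\sqrt n)$ neurons and a distribution for which every algorithm that minimizes $J_\beta$ to within $1/32$ has $\mathbb E\,\mathrm{gen}\ge1/16$.*

Both results are proved in Appendix D.4.

The construction also shows that $I(U;X)$ cannot replace $R$ in Theorem 2. With $d=O(\log n)$, it has constant generalization error on an input that takes $O(n)$ values. The mutual information between the input and all layers together is then only $O(\log n)$.

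# Appendices

Appendix A states a general form of Theorem 1. Appendix B discusses related work, and Appendix C lists open questions. Appendix D contains the proofs.

## A Additional theoretical results

We extend the setting of Section 2 in three ways.

- **Seeds.** The maps $f_t$, the prior, the loss and the weights may depend on a random seed $\Omega$, which has a fixed law and is independent of the data. Risks are averaged over $\Omega$.

- **Lifts.** A *lift* is a positive semidefinite $p\times p$ matrix $\Gamma=\Gamma(\Omega,x,U)$, together with fixed sets $\mathcal I_l\subseteq[p]$. We require that, for each $l$, the matrix $\sum_{t:l(t)=l}F_tF_t^\top$ is the principal submatrix of $\Gamma$ on $\mathcal I_l$. The columns of $W_l$ are indexed by $\mathcal I_l$.

- **Free coordinates.** We fix $D\ge1$ indices in $[p]$ and call them *free*. Let $\Pi$ be the diagonal projection onto the other indices. Let $\|W\|_\Pi^2$ be the sum of the squared norms of the non-free columns of all the $W_l$.

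Let $Q_t$ be the conditional law of $U_t$ given $(z,U_{<t})$ under the prior, and let $\rho_t=D_{KL}(\mathcal N(W_{l(t)}F_t,I)\|Q_t)$. Taking expectations over $\Omega$, a uniform training example and its latent variables, define
$$\bar D=D+\mathbb E\min\{n,\operatorname{tr}\Pi\Gamma\},\qquad \bar R=1+\mathbb E\min\Big\{n,\sum_t\rho_t\Big\}+\mathbb E\|W\|_\Pi^2 .$$

**Proposition 1.** *With probability at least $1-\delta$, all maps $\Omega\mapsto W(\Omega)$ satisfy*
$$|\mathrm{gen}(S,W)|\le C\log n\sqrt{\frac{\bar D\bar R+\log(n/\delta)}n}.$$

For example, consider $N$ neurons connected by an arbitrary acyclic graph. Take $\Gamma=ff^\top$, where $f$ lists the input, the constant 1 and all neuron outputs. Then Theorem 1 holds with $d+N+1$ in place of $D$.

## B Related works

**Bounds through latent variables.** The bounds of [3, 4] apply to arbitrary encoders and decoders, and their priors may depend on the encoder at no cost. Ours require noise and charge for learned priors. In return they use only training data and vanish at a fixed rate. Achille and Soatto [17] relate the information in activations to that in weights, under a specific model of weight noise. The equivalence between weight noise and pre-activation noise underlies [18]. Theorem 1 can be read as a passage from activations back to weights, valid for arbitrary priors and adaptive queries.

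**Bounds through weights.** For noisy networks, [16] gives covering bounds that allow unbounded weights but grow with the number of parameters. The bounds of [13, 14, 15] concern deterministic networks:

- The bound of [13] contains the product of the Frobenius norms.
- The bound of [14] has constants that grow exponentially with depth.
- The sample complexity in [15] sums over pairs of consecutive layers, and is multiplied by $(\prod_l\|W_l\|_{\rm op}/\epsilon)^4$ at accuracy $\epsilon$.

The rate does control a sum of squared weights, by (4) below, but it does not control these products polynomially. A ReLU chain of width one with all hidden weights equal to $-2$ has rate $O(L)$ on bounded inputs, while its product of norms is exponential in $L$.

**Techniques.** Describing a predictor by a subsample goes back to [10]. Unbiased random descriptions are used in [14]. Neuron subsampling is used in [15, 19], and [19] combines it with resampled noise at fixed depth. Lemma 1 is a matrix version of the Gaussian splitting used in adaptive privacy composition [20]. Lemma 2 adapts the leverage-score argument of [21]. The truncation of a signed density in Lemma 3 is in the spirit of [22].

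## C Conclusion and future directions

In noisy networks, the training description length of the latent variables controls generalization at every depth, and we have determined the worst-case error up to logarithms. Several questions remain open.

- Theorem 2 is tight for fixed $\sigma>0$. For $\sigma=0$, our upper and lower bounds can differ by a factor $\sqrt R$.
- Theorem 2 is restricted to layered networks and the standard prior. For skip connections and other priors we have only Theorem 1.
- The logarithmic factors are too large for numerical certificates. We do not know whether the dependence on $\log N$ is necessary.

## D Proofs

### D.1 General proof techniques

We use two standard results.

- **Donsker–Varadhan.** For any laws $\mathbf P,\mathbf Q$ and bounded $\psi$, we have $\mathbb E_{\mathbf P}\psi\le D_{KL}(\mathbf P\|\mathbf Q)+\log\mathbb E_{\mathbf Q}e^\psi$.
- **Matrix Chernoff** [23, Theorem 1.1]. Let $X_e$ be independent positive semidefinite $m\times m$ matrices with $\|X_e\|_{\rm op}\le r$ and $\|\sum_e\mathbb EX_e\|_{\rm op}\le u$. For $t\ge u$,
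$$\mathbb P\Big(\big\|\textstyle\sum_e X_e\big\|_{\rm op}\ge t\Big)\le m(\mathrm eu/t)^{t/r}.$$

Lemmas 1 and 2 make the framework of Section 2.1 precise. Lemmas 3 and 4 replace many small signals by a few large ones.

**Lemma 1 (Exact simulation).** *For each $l$, let $\Phi_l$ be a fixed matrix and let $V_l=W_l\Phi_l+G'_l$, where all entries of the $G_l'$ are independent standard Gaussians. There is a randomized procedure that sees only $x$ and $(\Phi_l,V_l)_l$, and either aborts or outputs a latent variable. Averaged over the $V_l$, its output has the law $P_W(\cdot|x)$ restricted to the event*
$$\sum_{t:l(t)=l}F_tF_t^\top\preceq\Phi_l\Phi_l^\top\quad\text{for all }l.$$

*Proof.* For each $l$ we maintain a pair $(\Phi,V)$. The invariant is that, given the past answers, the matrices $V-W_l\Phi$ are independent and standard Gaussian.

On a query $f$ to $W_l$, abort unless $ff^\top\preceq\Phi\Phi^\top$. Otherwise $f=\Phi\alpha$ with $|\alpha|\le1$. Append a zero column to $\Phi$ and a fresh Gaussian column to $V$, and use the new coordinate to extend $\alpha$ to a unit vector. Complete it to an orthogonal matrix $[\alpha,O]$. Answer $V\alpha$, and continue with $(\Phi O,VO)$.

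By rotation invariance, the answer has conditional law $\mathcal N(W_lf,I)$ and the invariant is preserved. Moreover $\Phi O(\Phi O)^\top=\Phi\Phi^\top-ff^\top$. So the procedure finishes exactly on the stated event. ∎

**Lemma 2 (Coverage).** *Let $\Gamma_0,\dots,\Gamma_k$ be exchangeable positive semidefinite $p\times p$ matrices, with $k\ge1$. Then*
$$\mathbb P\Big(\Gamma_0\not\preceq\sum_{i=1}^k\Gamma_i+k\Pi\Big)\le\frac{2(D+\mathbb E\operatorname{tr}\Pi\Gamma_0)}k.$$

*Proof.* Put $H=\sum_{i=0}^k\Gamma_i$ and $M=H+k\Pi$, and let $M^\dagger$ be the pseudoinverse of $M$. For a non-free index $j$, the $j$th basis vector lies in the range of $M$. So $(M^\dagger)_{jj}\ge1/M_{jj}$ by Cauchy–Schwarz. Hence
$$\operatorname{tr}M^\dagger H\le p-k\operatorname{tr}M^\dagger\Pi\le D+\sum_{j\text{ non-free}}\frac{H_{jj}}{k+H_{jj}}\le D+\frac{\operatorname{tr}\Pi H}k.$$
By exchangeability, $\mathbb E\operatorname{tr}M^\dagger\Gamma_0\le(D+\mathbb E\operatorname{tr}\Pi\Gamma_0)/k$. If $\operatorname{tr}M^\dagger\Gamma_0\le1/2$, then $\Gamma_0\preceq M/2$, that is, $\Gamma_0\preceq M-\Gamma_0$. Markov's inequality completes the proof. ∎

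In the next two lemmas, $\Lambda$ exceeds a sufficiently large absolute constant.

**Lemma 3.** *For $0<p\le1$ and $|h|\le p/(2\Lambda)$, there is a law $\nu_{p,h}$ with second moment at most $\Lambda^2$ such that $(1-p)\mathcal N(0,1)+p\,\nu_{p,h}$ is within $e^{-\Lambda^2/5}$ of $\mathcal N(h,1)$, both in TV and in mean. We take $\nu_{p,0}=\mathcal N(0,1)$.*

*Proof.* Let $h\neq0$, let $\gamma$ be the standard Gaussian density, and set
$$q(u)=\gamma(u)+\frac{\gamma(u-h)-\gamma(u)}p.$$
Then $(1-p)\gamma+pq=\gamma(\cdot-h)$. For $|u|\le\Lambda$ we have $\gamma(u-h)/\gamma(u)-1\ge hu-h^2/2\ge-5p/8$, so $q(u)>0$. Let $\nu_{p,h}$ be the normalized restriction of $q$ to $[-\Lambda,\Lambda]$.

Since $p|q|\le\gamma+\gamma(\cdot-h)$, we have $p\int_{|u|>\Lambda}(1+|u|)|q|\le e^{-\Lambda^2/4}$. Since $\int q=1$, normalization changes $pq$ by at most the same amount in $L^1$. Thus
$$p\int(1+|u|)\,|\nu_{p,h}-q|\le(2+\Lambda)e^{-\Lambda^2/4}\le e^{-\Lambda^2/5}.\qquad∎$$

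**Lemma 4 (Sparsifying a Gaussian shift).** *Let $\Sigma\succ0$ be an $m\times m$ matrix. For $e$ in a finite set $\mathcal E$, let $v_e\in\mathbb R^m$, $0<p_e\le1$ and $|h_e|\le p_e/(2\Lambda)$. Assume that*
$$v_e^\top\Sigma^{-1}v_e\le\Lambda^{-2}\ \text{ for all }e,\qquad\sum_ep_ev_ev_e^\top\preceq\Lambda^{-2}\Sigma.$$
*Draw independently $\omega_e\sim\mathrm{Bern}(p_e)$, $\zeta'_e\sim\nu_{p_e,h_e}$ and $\xi\sim\mathcal N(0,I/2)$. Put*
$$M=\Big(2\big(\Sigma-\textstyle\sum_e\omega_ev_ev_e^\top\big)_+\Big)^{1/2},\qquad Y=\sum_e\omega_e\zeta'_ev_e+M\xi,\qquad y=\sum_eh_ev_e.$$
*Then:*

*i. The law of $Y$ is within $|\mathcal E|(m+1)e^{-\Lambda^2/5}$ of $\mathcal N(y,\Sigma)$ in TV.*

*ii. We have*
$$\mathbb E|Y-\xi-y|^2\le\|\Sigma-I/2\|_1+(\Lambda^2+1)\sum_ep_e|v_e|^2+e^{-2\Lambda^2/5}\Big(\sum_e|v_e|\Big)^2.$$

*Proof.* (i) Number the elements of $\mathcal E$ and define
$$Y_k=\sum_{e\le k}h_ev_e+\sum_{e>k}\omega_e\zeta_e'v_e+\mathcal N\Big(0,\big(\Sigma-\sum_{e>k}\omega_ev_ev_e^\top\big)_+\Big).$$
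Then $Y_0$ has the law of $Y$, and $Y_{|\mathcal E|}\sim\mathcal N(y,\Sigma)$.

To compare $Y_{k-1}$ with $Y_k$, condition on $(\omega_e,\zeta_e')_{e>k}$. By matrix Chernoff, $\sum_{e>k}\omega_ev_ev_e^\top\preceq\Sigma/2$ except with probability at most $m(2\mathrm e/\Lambda^2)^{\Lambda^2/2}\le me^{-\Lambda^2/5}$. On that event, $\Sigma-\sum_{e>k}\omega_ev_ev_e^\top-v_kv_k^\top\succeq0$.

Both variables can then be written as one common Gaussian vector plus an independent scalar multiple of $v_k$. The scalar has law $(1-p_k)\mathcal N(0,1)+p_k\nu_{p_k,h_k}$ for $Y_{k-1}$, and law $\mathcal N(h_k,1)$ for $Y_k$. Apply Lemma 3 and sum over $k$.

(ii) We have $Y-\xi-y=\sum_e(\omega_e\zeta_e'-h_e)v_e+(M-I)\xi$, and the two terms are orthogonal in $L^2$. By Lemma 3, the first has total variance at most $\Lambda^2\sum_e p_e|v_e|^2$ and a mean of norm at most $e^{-\Lambda^2/5}\sum_e|v_e|$. For the second, the inequality $(\sqrt{u_+}-1)^2\le|u-1|$ gives
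$$\mathbb E|(M-I)\xi|^2=\tfrac12\mathbb E\|M-I\|_F^2\le\|\Sigma-I/2\|_1+\sum_ep_e|v_e|^2.\qquad∎$$

### D.2 Proof of Proposition 1 and Theorem 1

**Step 1: messages.** Let $n'=\lfloor n/2\rfloor$, and let $k\le n'$ be a power of two. The message of level $k$ consists of:

- the seed, a uniform permutation $\pi$ of $[n]$, and the examples $Z_{\pi(1)},\dots,Z_{\pi(k)}$;
- independent runs of the encoder on these examples, with lifts $\Gamma_1,\dots,\Gamma_k$;
- a second, independent answer to every query in these runs;
- for each non-free column $w$, the vector $\sqrt k\,w$ plus standard Gaussian noise.

Put $B_k=\sum_{i\le k}\Gamma_i+k\Pi$. The last two items give pairs $(\Phi_l,V_l)$ as in Lemma 1, with noise independent of the runs. Here $\Phi_l\Phi_l^\top$ is the submatrix of $B_k$ on $\mathcal I_l$.

Run the procedure of Lemma 1, and also abort if the final lift violates $\Gamma\preceq B_k$. Given the first two items, the output has law $P_W(\cdot|x)$ restricted to $\{\Gamma\preceq B_k\}$.

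Given the message, define two functions of $z$ by averaging over the procedure's own randomness:
$$g_k(z)=\mathbb P(\text{abort}),\qquad h_k(z)=\mathbb E\big[\ell(z,U)\mathbf 1\{\text{no abort},\ \Gamma\not\preceq B_{k/2}\}\big].$$
The last condition is omitted for $k=1$. These functions depend on $W$ only through the message. For $\psi\in\{g_k,h_k\}$, let $\mu\psi$ be its population mean, and let $\hat\psi$ be its mean over the last $n'$ permuted examples.

The events $\{\Gamma\preceq B_k\}$ increase with $k$. So for any top level $K$, the sum $\sum_{k\le K}\mathbb E\hat h_k$ lies between $\hat{\mathcal L}-\mathbb E\hat g_K$ and $\hat{\mathcal L}$. The same holds for the population means. Therefore
$$|\mathrm{gen}|\le\sum_{k\le K}|\mathbb E(\hat h_k-\mu h_k)|+|\mathbb E(\hat g_K-\mu g_K)|+\mathbb E\hat g_K,\tag{1}$$
where $\mathbb E$ averages over the message with $S$ fixed.

**Step 2: masses.** Let $\Gamma_0$ be the lift of an independent run on $Z_{\pi(n)}$. Then $\Gamma_0,\dots,\Gamma_k$ are exchangeable. Apply Lemma 2 to the matrices $\Gamma_i\mathbf 1\{\operatorname{tr}\Pi\Gamma_i\le n\}$, and use $\mathbb P(\operatorname{tr}\Pi\Gamma_0>n)\le\bar D/n$. This gives
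$$\mathbb E\hat g_k\le3\bar D/k,\qquad\mathbb E\hat h_k\le6\bar D/k.\tag{2}$$

**Step 3: change of measure.** Define a reference law $\mathbf Q_k$ for the message. The first item is unchanged. Both answers to each query are drawn independently from $Q_t$, and the last item is pure noise. Under $\mathbf Q_k$, the message is independent of the last $n'$ permuted examples.

For $\psi\in[0,1]$ and $|\lambda|\le1/2$, we have $e^{\lambda\psi-\lambda^2\psi}\le1+\lambda\psi$. Hence
$$\mathbb E_S\mathbb E_{\mathbf Q_k}\exp\big(n'[\lambda(\hat\psi-\mu\psi)-\lambda^2\hat\psi]\big)\le1.$$
Apply Markov's inequality for all $k$, both functions $\psi$, and all $\lambda=\pm2^{-j}$ with $1\le j\le\lceil\log_2n\rceil$. With probability at least $1-\delta$, all the inner expectations are at most $4\lceil\log_2n\rceil^2/\delta$. This event does not involve $W$. Fix $S$ in it, and fix any $W$.

Modify the true law of the message as follows. In each run, whenever $\rho_1+\dots+\rho_t>n$, draw both answers at time $t$ from $Q_t$. The modified law is within $k\bar R/n$ of the true one in TV. By the chain rule, its relative entropy with respect to $\mathbf Q_k$ is at most
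$$2k\,\mathbb E\min\Big\{n,\sum_t\rho_t\Big\}+\frac k2\,\mathbb E\|W\|_\Pi^2\le2k\bar R.$$
Apply Donsker–Varadhan to the modified law with both signs of $\lambda$, and then return to the true law. For every positive $\lambda$ on the grid,
$$|\mathbb E(\hat\psi-\mu\psi)|\le\lambda\,\mathbb E\hat\psi+C\,\frac{k\bar R+\log(n/\delta)}{\lambda n}.\tag{3}$$

**Step 4: summation.** Put $\epsilon^2=(\bar D\bar R+\log(n/\delta))/n$. We may assume $\epsilon\le1/2$. Let $K$ be the largest power of two not exceeding $\bar D/(2\epsilon)$. Then $1\le K\le n/4$.

For $k\le K$, put $u=\max\{1,k/\bar D\}$ and choose a grid value $\lambda\in(u\epsilon/2,u\epsilon]$. By (2), $\mathbb E\hat\psi\le6/u$. Also $k\bar R+\log(n/\delta)\le un\epsilon^2$. So the right side of (3) is at most $C\epsilon$. Finally $\mathbb E\hat g_K\le12\epsilon$, and (1) has $O(\log n)$ terms. This proves Proposition 1.

For Theorem 1, take $\Gamma$ block diagonal and make all indices free. Then $\bar D=D$, and $\bar R\le R+1$ by the chain rule. ∎

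### D.3 Proof of Theorem 2

We construct a noisy encoder whose output has almost the same law as that of the perceptron, and we bound its $\bar D$ and $\bar R$. A subscript $l$ denotes the vector of a layer, and a subscript $j$ denotes one neuron.

**Step 1: the rate controls most weights.** Fix $S$ and $W$. For a neuron $j$ in a layer $l<L$, let $w_j$ be its column in $W_{l+1}$. Let $\mathcal K$ be the set of such neurons for which the training average of $\mathbb EA_j^2$ exceeds $1/2$. Then $|\mathcal K|\le4R$.

Call the neurons of $\mathcal K$ and of layer $L$ *special*, and the others *ordinary*. Put $r_j=|w_j|$ for ordinary neurons and $r_j=0$ for special ones.

Given $A_l$, the outputs of layer $l$ are independent. Therefore
$$\mathbb E\big[|A_{l+1}|^2\,\big|\,A_l\big]\ge\sum_{j\in\text{layer }l}|w_j|^2\big(\sigma^2+\operatorname{Var}(\varphi(U_j)\mid A_l)\big).$$
On a uniform training example, an ordinary neuron has $|A_j|\le1$ with probability at least $1/2$. Also $\min_{|a|\le1}\operatorname{Var}\varphi(a+G)>0$ for a standard Gaussian $G$. Hence
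$$\sum_jr_j^2+\sigma^2\sum_{l\ge2}\|W_l\|_F^2\le C_\varphi R.\tag{4}$$

Put $\Sigma_l=I/2+\sigma^2W_{l+1}W_{l+1}^\top$. Let $\kappa'\ge1$ be the least power of two such that
$$\sum_{j\text{ ordinary in layer }l}w_jw_j^\top\preceq\kappa'\,\Sigma_l\quad\text{for all }l<L.\tag{5}$$
By (4) and the definition of $\Sigma_l$, we have $\kappa'\le C_\varphi\kappa$.

**Step 2: scales and seed.** Let $\Lambda=C_0\sqrt{\log(nN)}$ for a large absolute constant $C_0$. Let $i_{\max}=1+\lceil\log_2N\rceil$, so that $i_{\max}\le\Lambda^2$. For $i\in[i_{\max}]$, set
$$s_i=2^{-i},\qquad p_i=\min\{1,\kappa'\Lambda^{10}s_i^2\},\qquad\tau_i=\Lambda^3s_i/p_i.$$
Note that $p_1=1$. A pair $e=(j,i)$ is *thinned* if $j$ is ordinary and $p_i<1$. For thinned pairs,
$$p_i\tau_i^2=\frac1{\kappa'\Lambda^4},\qquad \tau_is_i=\frac1{\kappa'\Lambda^7}.$$

The seed consists of the following independent variables:

- $\xi_j,\eta_j\sim\mathcal N(0,1/2)$ for each neuron;
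- $\omega_{ji}\sim\mathrm{Bern}(p_i)$ and $\zeta_{ji}\sim\mathcal N(0,1)$ for each neuron and scale.

Let $\mathcal E_l$ be the set of thinned pairs $(j,i)$ in layer $l$ with $r_j\le3\Lambda s_i$. For these pairs put $v_e=\tau_iw_j$ and $p_e=p_i$. By (5),
$$|v_e|\le3\Lambda^{-6},\qquad\sum_{e\in\mathcal E_l}p_ev_ev_e^\top\preceq\Lambda^{-2}\Sigma_l,\qquad\sum_{e\in\mathcal E_l}p_e|v_e|^2\le\Lambda^{-2}\sum_{j\in\text{layer }l}r_j^2.\tag{6}$$
Since $\Sigma_l\succeq I/2$, the conditions of Lemma 4 on the $v_e$ hold. Let $M_l$ be the matrix $M$ of that lemma. It depends only on $W$ and the seed.

**Step 3: an auxiliary process.** Fix any input $x$ and put $a_1=W_1x+b_1$. Given $a_l$, draw for each neuron $j$ of layer $l$ and each scale $i$ the observation
$$O_{ji}=(a_j,\,r_j,\,a_j)/s_i+g_{ji},\qquad g_{ji}\sim\mathcal N(0,I_3).$$
The first two coordinates select a scale $I_j$. For ordinary $j$, it is the first $i$ with $|O_{ji}^{(1)}|+|O_{ji}^{(2)}|\ge\Lambda$, or $i_{\max}$ if there is none. For special $j$, we set $I_j=1$. With $s=s_{I_j}$, define
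$$\tilde U_j=\xi_j+s\,O^{(3)}_{jI_j}+\sqrt{1-2s^2}\,\eta_j,\qquad\Delta_j=\varphi(\tilde U_j)-\varphi(\xi_j+\eta_j).$$
Given the earlier layers, $\xi_l$, $a_l$ and the selected scales, we have
$$\tilde U_l\sim\mathcal N(\xi_l+a_l,\,I/2).\tag{7}$$

For a thinned pair $e=(j,i)$, put $h_e=\Delta_j/\tau_i$ if $I_j=i$ and $|\Delta_j/\tau_i|\le p_i/(2\Lambda)$. Otherwise put $h_e=0$. Let $\zeta'_e=\zeta_e$ if $h_e=0$, and otherwise draw $\zeta'_e\sim\nu_{p_i,h_e}$ afresh. Finally, set
$$a_{l+1}=b_{l+1}+W_{l+1}\varphi(\xi_l+\eta_l)+\sum_{j:\,p_{I_j}=1}w_j\Delta_j+\sum_{e\in\mathcal E_l}\omega_e\zeta'_ev_e+(M_l-I)\xi_{l+1},\tag{8}$$
where $j$ ranges over layer $l$.

Let $\mathcal F_l$ be generated by the variables $\xi,\eta,g$ of the layers up to $l$, and the variables $\omega,\zeta,\zeta'$ of the layers before $l$. The variables $\omega,\zeta$ of layer $l$, and $\xi_{l+1}$, are independent of $\mathcal F_l$.

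**Step 4: the process has almost the right law.** Call a layer *tame* if its $\eta_j$ and all coordinates of its $g_{ji}$ are at most $\Lambda/4$ in absolute value. In a tame layer, every ordinary neuron satisfies, with $s=s_{I_j}$,
$$|\Delta_j|\le|a_j|+\frac{\Lambda s}2,\qquad \Lambda^2s^2\le8(a_j^2+r_j^2)+\frac{\Lambda^2}{N^2},\qquad I_j\ge2\ \Rightarrow\ |a_j|+r_j\le3\Lambda s.\tag{9}$$
The first inequality holds because $\varphi$ is 1-Lipschitz and $1-\sqrt{1-2s^2}\le s$. The second holds because either the test at scale $I_j$ succeeded or $s\le1/N$. The third holds because the test at scale $I_j-1$ failed.

Suppose that $e=(j,I_j)$ is thinned. Then $I_j\ge2$, so (9) gives $e\in\mathcal E_l$ and $|\Delta_j|/\tau_{I_j}\le4p_{I_j}/\Lambda^2$. It follows that $h_ev_e=w_j\Delta_j$. In a tame layer we therefore have
$$\sum_{j:\,p_{I_j}=1}w_j\Delta_j+\sum_{e\in\mathcal E_l}h_ev_e=W_{l+1}\Delta_l.$$

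Put $\bar a_1=a_1$ and $\bar a_{l+1}=W_{l+1}\varphi(\tilde U_l)+b_{l+1}$. Condition on $\mathcal F_l$, with layer $l$ tame. By Lemma 4(i), the law of $\xi_{l+1}+a_{l+1}$ is within $|\mathcal E_l|(N+1)e^{-\Lambda^2/5}$ of $\mathcal N(\bar a_{l+1},\Sigma_l)$. By (7), the law of $\tilde U_{l+1}$ is within the same distance of
$$\mathcal N\big(\bar a_{l+1},\,I+\sigma^2W_{l+1}W_{l+1}^\top\big).$$
This is the transition kernel of the Markov chain $(U_l)$ of the perceptron. Also $\tilde U_1$ has exactly the law of $U_1$.

Some layer fails to be tame with probability at most $8N\Lambda^2e^{-\Lambda^2/32}$. Summing the errors over the layers and taking $C_0$ large, we obtain, for every $x$,
$$\mathbb P(\text{some layer is not tame})\le\frac1n,\qquad\mathrm{TV}\big((\tilde U_l)_l,(U_l)_l\big)\le\frac1n.\tag{10}$$

**Step 5: the process has small energy.** From now on, $x$ is a uniform training input. Let $E_l$ be the event that the layers before $l$ are tame and $\sum_{k\le l}|\bar a_k|^2\le n$. These events decrease with $l$, and $E_{l+1}$ is determined by $x$ and $\mathcal F_l$.

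In the perceptron, $W_{l+1}\varphi(U_l)+b_{l+1}=\mathbb E[A_{l+1}\mid U_l]$. So Jensen's inequality and (10) give
$$\mathbb E\min\Big\{n,\sum_l|\bar a_l|^2\Big\}\le2R+1.$$
On $E_{l+1}$, Lemma 4(ii) and (6) give
$$\mathbb E\big[|a_{l+1}-\bar a_{l+1}|^2\,\big|\,x,\mathcal F_l\big]\le\sigma^2\|W_{l+1}\|_F^2+2\sum_{j\in\text{layer }l}r_j^2+\frac1N.$$
Together with (4) and (10), these bounds yield
$$\mathbb P(E_L^c)\le\frac{2R+2}n,\qquad\sum_l\mathbb E\big[\mathbf 1_{E_l}|a_l|^2\big]\le C_\varphi(R+1).\tag{11}$$

**Step 6: the process is a noisy encoder.** By (8), $a_{l+1}$ is a linear combination of the following features, with coefficient vectors that depend only on $W$ and the seed.

| Feature | Coefficient |
|---|---|
| $\Delta_j\mathbf 1\{p_{I_j}=1\}$, for $j$ in layer $l$ | $w_j$ |
| $\sqrt{p_i}\,\tau_i\,\omega_e(\zeta'_e-\zeta_e)$, for thinned $e=(j,i)$ in layer $l$ | $\omega_e\mathbf 1\{e\in\mathcal E_l\}\,w_j/\sqrt{p_i}$ |
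| $1$ | the remaining terms of (8), which do not depend on $x$ |

The features for $a_1$ are $(x,1)$.

Let $i_j^*=\max\{i:\omega_{ji}=1\}$. The new encoder has one matrix $\tilde W_l$ per layer, queried once with the features of $a_l$. This matrix has three rows for each pair $(j,i)$ of layer $l$. For $i\le i_j^*$, the rows are chosen so that the answer is $O_{ji}$. For $i>i_j^*$, they are zero. Further zero rows supply the randomness needed to draw $\zeta'$.

These answers suffice to compute the next features. The encoder can tell whether $I_j\le i_j^*$. If so, it knows $I_j$, $\tilde U_j$ and $\Delta_j$. If not, then $\omega_{jI_j}=0$, so $p_{I_j}<1$ and all features of neuron $j$ vanish. The encoder always knows $\tilde U_L$, because the last layer is special.

We give this encoder the loss $\ell(z,\tilde U_L)$ and the standard Gaussian prior. Its maps depend on $(S,W)$ only through $(\mathcal K,\kappa')$. By (10), both of its risks are within $1/n$ of those of the perceptron.

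Let $f$ list $x$, a single constant 1, and all the other features. Then $\Gamma=ff^\top$ is a lift. We declare free the coordinates of $x$, the constant, and the features of the neurons in $\mathcal K$. Thus $D\le d+1+4R$.

**Step 7: bounds on $\bar R$ and $\bar D$.** Put $\chi_j=\sum_{i\le i_j^*}s_i^{-2}$. Then $\chi_j\le2\sum_i\omega_{ji}s_i^{-2}$, so $\mathbb E\chi_j\le2\kappa'\Lambda^{12}$. For $j$ in layer $l$, the variable $\chi_j$ is independent of $(x,\mathcal F_l)$.

We have $\rho_l\le\sum_{j\in\text{layer }l}\chi_j(a_j^2+r_j^2)$. By (4) and (11),
$$\mathbb E\min\Big\{n,\sum_l\rho_l\Big\}\le n\,\mathbb P(E_L^c)+\sum_l\mathbb E[\mathbf 1_{E_l}\rho_l]\le C_\varphi\kappa'\Lambda^{12}(R+1).$$

The non-free coefficient vectors in the table have total expected squared norm at most $(1+\Lambda^2)\sum_jr_j^2$. In $\tilde W$, their squared entries at a neuron $j'$ are multiplied in total by the independent factor $2\chi_{j'}$. So $\mathbb E\|\tilde W\|_\Pi^2\le C_\varphi\kappa'\Lambda^{14}R$, and
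$$\bar R\le C_\varphi\kappa'\Lambda^{14}(R+1).$$

Next take an ordinary neuron $j$ in a tame layer $l$. Condition on $(x,\mathcal F_l)$ and write $i=I_j$. At most one feature of $j$ is nonzero.

- If $p_i=1$, its square is $\Delta_j^2$.
- If $p_i<1$, its expected square is at most $p_i\cdot p_i\tau_i^2\cdot4\Lambda^2=4\Lambda^8s_i^2$.

By (9), both quantities are at most $C\Lambda^6(a_j^2+r_j^2+\Lambda^2/N^2)$. For $l<L$, the event $E_L$ implies $E_l$ and the tameness of layer $l$. Splitting on $E_L$ as before gives
$$\bar D\le d+C_\varphi\Lambda^8(R+1).$$

**Step 8: conclusion.** Apply Proposition 1 to the encoder of each possible pair $(\mathcal K,\kappa')$, with failure probability $\delta(2N)^{-|\mathcal K|}/(4\kappa')$. These probabilities sum to at most $\delta$. The added term $|\mathcal K|\log(2N)+\log(4\kappa')$ is dominated by our bound
$$\bar D\bar R\le C_\varphi\,\kappa\,\Lambda^{22}(R+1)(d+R).$$
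Since $\Lambda^{11}\log n\le C\log^7(nN)$, the theorem follows. ∎

### D.4 Proof of Theorem 3 and Corollary 1

Say that a model *stores* a finite set $\mathcal X_0$ at rate $R$ if the following holds. For every table $T:\mathcal X_0\to\{\pm1\}$ there are weights which, at each $x\in\mathcal X_0$, have rate at most $R$ and predict $T(x)$ with probability at least $3/4$.

Given such a model, let $X$ be uniform on $\mathcal X_0$ and let $Y$ be an independent uniform sign. Every predictor has population risk $1/2$. Put $V_x=\sum_iY_i\mathbf 1\{X_i=x\}$, and let the algorithm store $T(x)=\operatorname{sign}V_x$, breaking ties arbitrarily. Then $\mathrm{gen}\ge\frac1{4n}\sum_x|V_x|$.

With $u=n/|\mathcal X_0|$, we have $\mathbb EV_x^2=u$ and $\mathbb EV_x^4\le u+3u^2$. Hölder's inequality gives $\mathbb E|V_x|\ge u/\sqrt{1+3u}$. Hence
$$\mathbb E\,\mathrm{gen}\ge\frac1{4\sqrt{1+3n/|\mathcal X_0|}}.\tag{12}$$

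**Lemma 5.** *Let $m=2^q\ge2$, $d\ge2q$ and $\sigma\in[0,1]$. Some ReLU perceptron with $O(m)$ neurons stores a set of $m\max\{m,\lfloor d/2\rfloor\}$ points of $\mathbb R^d$ at rate $Cm\log m$.*

*Proof.* We first build a layered circuit of $O(m)$ gates $y\mapsto\operatorname{sign}(\langle w,y\rangle+b)$. We require $|b|\le1$, and $1\le|\langle w,y\rangle+b|\le3$ on all inputs that occur. Outside the first layer we also require $|w|\le2$. Constants, copies, and the AND or OR of two literals are such gates.

The points are pairs $(s,r)$, where $r\in[m]$ is given by $q$ signs. The circuit first computes the $m$ values $T(s,1),\dots,T(s,m)$.

- If $\lfloor d/2\rfloor\ge m$, encode $s\in[\lfloor d/2\rfloor]$ as a basis vector. The first layer reads off the $m$ values.
- Otherwise, encode $s\in[m]$ by $q$ signs. Compute all $m$ parities of these signs in $q$ doubling stages, using $O(m)$ gates. By Parseval's identity, each value is a linear combination of the parities with a unit coefficient vector, so one more layer suffices.

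A binary multiplexer tree with $O(m)$ gates then selects entry $r$. Carrying the address signs through the $O(q)$ layers takes $O(q^2)=O(m)$ further gates.

We now pass to ReLU neurons. Let $\theta=C\sqrt{\log m}$. Replace each gate by two neurons with pre-activations $4\theta\lambda\pm\theta$, where $\lambda=\langle w,\tilde y\rangle+b$ and $\tilde y$ is the vector of values from the previous layer. If the two neurons have outputs $H^\pm$, the value of the gate is $(H^+-H^-)/\theta-1$.

Suppose that $\lambda$ is within $1/2$ of its noiseless value and that $|G^\pm|\le\theta$. Then the value of the gate is its correct sign $y$ plus the error
$$\varepsilon=\theta^{-1}\big[(G^+-G^-)\mathbf 1\{y=1\}+\sigma(G'^+-G'^-)\big].$$
Define $\varepsilon$ by this formula at every gate. These errors are independent centered Gaussians of variance at most $4/\theta^2$. So with probability at least $1-m^{-4}$, all $|G^\pm|\le\theta$ and all $|\langle w,\varepsilon\rangle|\le1/2$. On this event, by induction over the layers, all gates are correct and all pre-activations are at most $15\theta$ in absolute value. The sign of $U^++U^-$ at the last gate is then $T(s,r)$.

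In every case, the value of a gate is at most $1+(|G^+|+|G^-|+|G'^+|+|G'^-|)/\theta$ in absolute value. So each pre-activation has $L^4$ norm $O(\theta\sqrt m)$. By Cauchy–Schwarz, the exceptional event contributes $O(\theta^2)$ to its second moment. The rate is therefore $O(m\theta^2)$. ∎

**Proof of Theorem 3.** For (i), let $m=\lfloor2R\rfloor$. On input $(s,r)\in[D]\times[m]$, query $W\in\{\pm1\}^{m\times D}$ with the $s$th basis vector, and predict the sign of the $r$th coordinate of the answer. With the standard Gaussian prior, this stores $mD$ points at rate $m/2$. Apply (12).

For (ii), apply Lemma 5 with the largest power of two $m$ such that $Cm\log m\le R$. The stored set has at least $cR(d+R)/\log^2R$ points. Apply (12). ∎

**Proof of Corollary 1.** (i) Put $d'=d+\log(1/\delta)$. Theorem 2 and the AM–GM inequality give
$$\mathrm{gen}\le\frac{\Xi(R+1)}{\sqrt n}+\Xi\sqrt{\frac{(R+1)d'}n}\le\beta(R+1)+\frac{\Xi^2d'}{2\beta n}.$$
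This proves the first claim. Zero weights and biases have $J_\beta\le1$, so every minimizer has $R\le1/\beta$. For $\beta^*\le\beta\le1$, this gives $(R+1)(d+R)/n\le4\beta^*/\beta$. The second claim now follows from Theorem 2.

(ii) Let $m\ge2$ be the least power of two with $m\max\{m,\lfloor d/2\rfloor\}\ge n$. Then $m\le2\sqrt n$, so Lemma 5 applies. Also $m\le6/\beta^*$, so the storing weights have $\beta R\le1/32$ when $c$ is small enough.

By (12), $\mathbb E\inf_WJ_\beta\le1/2-1/8+1/32$. Any approximate minimizer thus has expected empirical risk at most $1/2-1/16$, while its population risk is $1/2$. ∎
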